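# Anchored DR-Submodular Extensions of Matroids and the Optimal Ratio for Non-monotone Submodular Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial submodular bandits under a matroid constraint, where every played set must be independent. For every matroid and every interior point $x$ of its polytope, we construct a DR-submodular extension of any submodular function that can be evaluated on the box $[0,x]$ from independent sets alone. Matroids are the only down-closed constraints with this property. The construction rests on a new rounding theorem: $x$ is the marginal vector of a random independent set with weak negative regression.

We use the extension to determine the optimal approximation ratio $\chi_\circ$ for non-monotone rewards. It is given by a variational formula and satisfies $0.42\le\chi_\circ<0.4705$. On every matroid, a polynomial-time algorithm has $(\chi_\circ-\epsilon)$-regret independent of the horizon, and $\chi_\circ$-regret $\mathrm{poly}(n)\,T^{2/3}\log T$ is attainable. Every larger ratio forces linear regret for exponentially many rounds, already on partition matroids. The best previous ratio was $0.4013$.

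## 1 Introduction

In a submodular bandit, a learner repeatedly selects a feasible set and sees only its reward. The strongest offline algorithms work with the multi-linear extension of the reward. A bandit learner cannot estimate that extension, because it averages over infeasible sets (Zhang et al., 2019).

Wan et al. (2023) overcame this obstacle for partition matroids and monotone rewards. They built a different DR-submodular extension, supported on feasible sets, and ran a continuous bandit algorithm on it. They asked how learnability depends on the constraint, and conjectured that some matroids admit no sublinear regret.

Wan and Zhang (2026) refuted the conjecture for monotone rewards by analyzing a particular random walk on bases. Quinn and Aggarwal (2026) adapted that walk to non-monotone rewards and reached the ratio $0.4013$. These arguments do not give a general reduction to continuous optimization. They leave open the optimal non-monotone ratio, and whether it is smaller for general matroids than for partition matroids.

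We give such a reduction, with no loss, for every matroid. Our extension depends on the learner's current point $x$, which we call the *anchor*. It is built from a random independent set $B$ with marginals $x$, and it is DR-submodular whenever conditioning on $e\in B$ makes the rest of $B$ stochastically smaller. A simple procedure produces such a set: draw weights uniformly from the polar body of the matroid polytope centered at $x$, and run the greedy algorithm.

**More related works.** Qiu and Singla (2022) named the above property *weak negative regression*. It is known for special distributions, such as uniform bases of balanced matroids (Feder and Mihail, 1992). Swap rounding works for all matroids but is known to give a weaker form of negative dependence (Chekuri et al., 2010). Peres et al. (2017) announced negatively associated rounding for all matroids, which would imply the property. Our understanding, following Qiu and Singla, is that this argument has a gap, and we do not use it. The distribution we use is classical: its probabilities are the Wachspress coordinates of $x$ (Warren, 1996; Ju et al., 2005). Our contribution is its negative dependence on matroids.

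When infeasible queries are allowed, the ratios $4/9$ (Aggarwal and Lu, 2026b) and $2\sqrt3-3$ (Aggarwal and Du, 2026) are attainable. Chen et al. (2027) characterized the optimal ratio $\chi$ in that model through balanced tests and linear programming duality. We adapt their tests, their duality, and their device of omitting an intermediate range of coordinates. For continuous objectives with feasible gradients, Aggarwal and Lu (2026a) obtain $0.4013$. Our certificates are linearizations in the sense of Pedramfar and Aggarwal (2024). From Quinn and Aggarwal (2026) we take the observation that exploration rewards pay for the variance of the estimator. Our lower bound follows the smoothing method of Vondrák (2013).

**Remark on stochastic feedback.** Our upper bounds also hold if the learner sees any $[0,1]$-valued variable whose conditional mean is the reward.

### 1.1 Bandit Optimization Model

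Let $\mathcal S\subseteq2^{[n]}$ be down-closed and contain all singletons, and let $P=\mathrm{conv}\{1_S:S\in\mathcal S\}$. Matroids are given by independence oracles. An oblivious adversary chooses nonnegative submodular functions $g_1,\dots,g_T$ on $2^{[n]}$, each at most $1$ on $\mathcal S$. In round $t$ the learner plays $S_t\in\mathcal S$ and observes $g_t(S_t)$. Its $\alpha$-regret is
$$\mathcal R_\alpha(T)=\alpha\,\mathrm{OPT}-\mathbb E\sum_t g_t(S_t),\qquad \mathrm{OPT}=\max_{O\in\mathcal S}\sum_t g_t(O).$$

Inequalities, products and quotients of vectors are coordinatewise.

**Definition 1.1 (DR-submodularity).** A continuous function $F$ on a box is *DR-submodular*, or DR, if $F(y+z)-F(y)$ is nonincreasing in $y$ for every $z\ge0$.

**Definition 1.2 (Anchored extension).** An *anchored extension* of $\mathcal S$ at $x$ assigns to each $y\in[0,1]^n$ a distribution $\mathrm{EXT}_x(y)$ on $2^{[n]}$ such that:

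1. $\mathrm{EXT}_x(1_S)$ is the point mass at $S$, for every $S\subseteq[n]$;
2. $\mathrm{EXT}_x(y)$ is supported on $\mathcal S$ whenever $y\le x$;
3. $F_x(y)=\mathbb E_{S\sim\mathrm{EXT}_x(y)}\,g(S)$ is DR for every nonnegative submodular $g$.

### 1.2 Our Results

**Table 1.** Comparison with previous results. All plays are feasible.

| Problem | This paper | Previous |
|---|---|---|
| Lossless reduction to DR-submodular bandits | All matroids (Theorems 3.3, 4.2) | Partition matroids, monotone rewards (Wan et al., 2023) |
| Non-monotone matroid bandits, attainable ratio | $\chi_\circ\ge0.42$ (Theorem 5.2) | $0.4013$ (Quinn and Aggarwal, 2026) |
| Non-monotone matroid bandits, hardness | Every ratio above $\chi_\circ$ (Theorem 5.2) | Every ratio above $\chi$ (Chen et al., 2027) |

Our contributions are as follows.

- A down-closed constraint has an anchored extension at every interior point if and only if it is a matroid.
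- Every first-order guarantee for DR functions that uses only points below the current iterate transfers to full-bandit learning on every matroid, at the same ratio.
- We determine the optimal ratio for non-monotone rewards and approach it in polynomial time. In particular, partition matroids are the hardest matroids, and adversarial bandit feedback permits the same ratio as exact offline queries to independent sets.

We do not have a closed form for $\chi_\circ$, and we have not optimized the polynomial factors.

## 2 Preliminary

The two lemmas in this section are standard. Their proofs are in Appendix A.

### 2.1 Mirror Ascent with a Logarithmic Barrier

Let $\Phi(x)=-\sum_e\ln(x_e(1-x_e))$, and let $D$ be its Bregman divergence. Write $\|\phi\|_x^2=\sum_e\min(x_e,1-x_e)^2\phi_e^2$. On a compact convex set $\mathcal K\subset(0,1)^n$, mirror ascent sets
$$x_1=\arg\min_{\mathcal K}\Phi,\qquad x_{t+1}=\arg\max_{x\in\mathcal K}\ \eta\langle\phi_t,x\rangle-D(x,x_t).\tag{1}$$

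**Lemma 2.1.** If $\eta\|\phi_t\|_{x_t}\le1/2$ for all $t$, then for every $p\in\mathcal K$,
$$\sum_t\langle\phi_t,p-x_t\rangle\le\frac{\Phi(p)}\eta+\eta\sum_t\|\phi_t\|_{x_t}^2 .$$

### 2.2 DR-Submodular Functions

A DR function is concave along nonnegative directions. A $C^2$ function is DR exactly when its Hessian is entrywise nonpositive. Being DR is a local property, since every second difference is a sum of arbitrarily small ones.

**Lemma 2.2.** Let $F\ge0$ be DR on $[0,1]^n$.

1. $F(y+z)\le F(y)+F(z)$, and $F(\lambda y)\ge\lambda F(y)$ for $\lambda\in[0,1]$.
2. $F$ is at least the multi-linear extension of its values on $\{0,1\}^n$.
3. Every random point $Y$ satisfies $\mathbb EF(Y)\ge(1-\max_e\mathbb EY_e)F(0)$.
4. If $F$ is multi-linear on $[0,x]$, then $F(y)\le4F(x/2)$ for all $y\le x$.

### 2.3 Weak Negative Regression

**Definition 2.3 (Qiu and Singla, 2022).** A random set $B$ with marginals in $(0,1)^n$ has *weak negative regression* (WNR) if, for every element $e$ and every nondecreasing set function $h$,
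$$\mathbb E[h(B-e)\mid e\in B]\le\mathbb E[h(B-e)\mid e\notin B].$$

## 3 Anchored Extensions

### 3.1 Rounding in a Matroid Polytope

Let $\mathcal S$ be a matroid and let $x\in\operatorname{int}P$. For $\theta\in\mathbb R^n$ define
$$N_x(\theta)=\max_{I\in\mathcal S}\theta(I)-\langle x,\theta\rangle,\qquad\text{where }\theta(I)=\sum_{e\in I}\theta_e .$$
Since $x$ is interior, $N_x(\theta)\ge r\|\theta\|_1$ for some $r>0$. Draw $\theta$ with density proportional to $e^{-N_x(\theta)}$. Let $B$ be the maximum-weight independent set for $\theta$, which is almost surely unique, and let $\mu_x$ be its law.

**Theorem 3.1.** The distribution $\mu_x$ has marginals $x$ and has WNR.

*Proof.* Fix $e$ and condition on the other weights $\theta_{-e}$, which are almost surely distinct and nonzero. Let $I_0$ be the heaviest independent set avoiding $e$. Let $I_1+e$, with $e\notin I_1$, be the heaviest one containing $e$. Both $I_0$ and $I_1$ depend only on $\theta_{-e}$.

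By the greedy algorithm, an element $a\ne e$ lies in $I_0$ exactly when $\theta_a>0$ and $a$ is not spanned by $\{b\ne e:\theta_b>\theta_a\}$. The same rule describes $I_1$, with $e$ added to the spanning set. Hence $I_1\subseteq I_0$.

Put $t=\theta(I_0)-\theta(I_1)$. Then $B=I_0$ if $\theta_e<t$, and $B=I_1+e$ if $\theta_e>t$. The conditional density of $\theta_e$ is proportional to
$$\exp\big(x_e(\theta_e-t)-(\theta_e-t)_+\big).$$
This function has integral $1/x_e$ below $t$ and $1/(1-x_e)$ above $t$. Therefore
$$\Pr(e\in B\mid\theta_{-e})=x_e .$$
So the marginals are $x$, and the event $\{e\in B\}$ is *independent* of $\theta_{-e}$. For nondecreasing $h$ it follows that
$$\mathbb E[h(B-e)\mid e\in B]=\mathbb E\,h(I_1)\le\mathbb E\,h(I_0)=\mathbb E[h(B-e)\mid e\notin B].\qquad\square$$

### 3.2 The Extension Mapping

Let $B$ be a random feasible set with marginals $x\in(0,1)^n$. For $y\in[0,1]^n$ set
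$$Y_e=\begin{cases}\min(y_e/x_e,\,1)&\text{if }e\in B,\\ (y_e-x_e)_+/(1-x_e)&\text{if }e\notin B.\end{cases}\tag{2}$$
The distribution $\mathrm{EXT}_x(y)$ draws $B$ and then includes each $e$ independently with probability $Y_e$. Thus, as $y_e$ grows, $e$ is first added in the outcomes where it belongs to $B$, and only later in the others. WNR says that the first outcomes are those where its expected marginal value is larger. This gives concavity in $y_e$.

**Lemma 3.2.** If $B$ has WNR, then (2) defines an anchored extension. Moreover, $F_x$ is multi-linear on $[0,x]$. For $y$ in that box, let $A$ contain each $e$ independently with probability $y_e/x_e$, independently of $B$. Then
$$F_x(y)=\mathbb E\,g(B\cap A),\qquad\partial_eF_x(y)=\frac1{x_e}\,\mathbb E\big[g(B\cap(A+e))-g(B\cap(A-e))\big].\tag{3}$$

Here and below, derivatives on $[0,x]$ are taken within the box.

**Theorem 3.3.** For a down-closed family $\mathcal S$ containing all singletons, the following are equivalent.

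1. $\mathcal S$ is a matroid.
2. Every $x\in\operatorname{int}P$ is the marginal vector of a WNR distribution on $\mathcal S$.
3. $\mathcal S$ has an anchored extension at every $x\in\operatorname{int}P$.

Both statements are proved in Appendix B. The theorem concerns lossless extensions in the original coordinates. Other constraints may still admit lifted or lossy reductions.

## 4 A Continuous Approach for Matroid Full-Bandit

Let $\mathcal D_x$ be the set of nonnegative DR functions on $[0,1]^n$ that are multi-linear on $[0,x]$. The next definition does not involve the matroid.

**Definition 4.1 (Certificate).** An $(\alpha,\Lambda)$-*certificate* at $x\in(0,1)^n$ consists of a probability measure $\pi$ and signed measures $\psi_1,\dots,\psi_n$ on $[0,x]$. Their total variations satisfy $\sum_e(1-x_e)\|\psi_e\|\le\Lambda$, and for all $F\in\mathcal D_x$ and $O\subseteq[n]$,
$$\alpha F(1_O)\le\int F\,d\pi+\sum_e\big(1_O(e)-x_e\big)\int\partial_eF\,d\psi_e.\tag{4}$$

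We access $\psi$ through a sampler. It returns a triple $(e,z,s)$ with $|s|\le\Lambda$ such that, for every element $a$ and bounded function $\varphi$,
$$\mathbb E[s\,\varphi(z)\,1_{e=a}]=(1-x_a)\int\varphi\,d\psi_a .$$
Drawing $(e,z)$ proportionally to $(1-x_e)|\psi_e|$ gives such a sampler.

Let $\mathcal K=(1-\gamma)P+\frac{\gamma}{2n}\mathbf 1$. Since $[0,1/n]^n\subseteq P$, every point of $\mathcal K$ is the center of an $\ell_\infty$-ball of radius $\gamma/(2n)$ inside $P$.

**Algorithm 1** $\mathtt{AnchoredBandit}(\gamma,\Lambda)$

Set $\eta=\gamma^2/(16\Lambda^2)$ and initialize $x_1$ by (1). In round $t$:

1. Take a certificate $(\pi,\psi)$ at $x=x_t$, and draw $B\sim\mu_x$.
2. With probability $1-\gamma$, *exploit*. Draw $y\sim\pi$, and draw $A$ with independent marginals $y/x$. Play $S_t=B\cap A$ and set $\phi_t=0$.
3. Otherwise *explore*. Draw $(e,z,s)$, a set $A$ with independent marginals $z/x$, and a fair sign $\xi$. Play $S_t=B\cap(A+e)$ if $\xi=1$, and $S_t=B\cap(A-e)$ otherwise. Set
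$$\phi_t=\frac{2s\xi\,g_t(S_t)}{\gamma\,x_e(1-x_e)}\,1_{\{e\}}.$$
4. Update $x_{t+1}$ by (1).

Every play is a subset of $B$ and is therefore independent.

**Theorem 4.2.** Let $\gamma\le1/2$ and $\Lambda\ge1$. With $(\alpha,\Lambda)$-certificates, Algorithm 1 satisfies, on every matroid,
$$\mathbb E\sum_tg_t(S_t)\ge(1-\gamma)^2\alpha\,\mathrm{OPT}-\frac{32\,n\Lambda^2}{\gamma^2}\ln\frac{2n}\gamma .$$

The proof is in Appendix C.

**About the computational complexity.** The set $B$ depends only on the direction of $\theta$, and $N_x$ is positively homogeneous. So $\theta$ may instead be drawn uniformly from the convex body $\{N_x\le1\}$. The greedy algorithm decides membership in this body, which lies between the $\ell_1$-balls of radii $1$ and $2n/\gamma$. It can therefore be sampled to total variation error $T^{-2}$ in polynomial time (Lovász and Vempala, 2007). Step (1) is a convex program over a scaled matroid polytope, and inverse-polynomial accuracy suffices. Together these approximations change the regret by $O(1)$.

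## 5 Bandit Non-monotone Submodular Maximization

### 5.1 The Optimal Ratio

The ratio is defined by functions that can hide an optimal set. Think of $k$ blocks, where a fraction $q_j$ of block $j$ belongs to the optimum. The variables $u_j$ and $v_j$ are the selected fractions of its optimal and non-optimal elements.

**Definition 5.1.** A *test* consists of $q\in(0,1)^k$ and a nonnegative DR function $J(u,v)$ on $[0,1]^k\times[0,1]^k$. We require that $J(\mathbf 1,0)>0$, that $J$ is $C^2$ on $[0,q]\times[0,q]$, and that
$$(1-q_j)\,\partial_{u_j}J(w,w)=q_j\,\partial_{v_j}J(w,w)\qquad\text{for all }j\text{ and all }0\le w\le q.\tag{5}$$
Taking the infimum over all tests in all dimensions, define
$$\chi_\circ=\inf\ \frac{\max_{0\le w\le q}J(w,w)}{J(\mathbf 1,0)}.$$

The constant $\chi$ of Chen et al. (2027) is the same infimum over a class of polynomial tests that satisfy (5) for all $w\in[0,1]^k$. Hence $\chi_\circ\le\chi$. Their algorithm and the hardness result of Aggarwal and Lu (2026b) give $\chi<0.4705$.

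**Theorem 5.2.** The following hold for nonnegative submodular rewards.

1. For every $\epsilon>0$, an algorithm with running time $n^{O_\epsilon(1)}\mathrm{poly}(T)$ has $\mathcal R_{\chi_\circ-\epsilon}(T)\le\mathrm{poly}(n/\epsilon)$ on every matroid.
2. With unrestricted computation, $\mathcal R_{\chi_\circ}(T)=O(n^{11/3}T^{2/3}\log(2nT))$ is attainable on every matroid.
3. For every $\alpha>\chi_\circ$ there is $c>0$ such that, for all large $n$, some partition matroid on $n$ elements forces every algorithm to have worst-case regret $\mathcal R_\alpha(T)\ge c\min(T,e^{cn})$.
4. $\chi_\circ\ge0.42$.

**Corollary 5.3.** For each fixed $\epsilon>0$, a nonnegative submodular function can be maximized over a matroid within expected ratio $\chi_\circ-\epsilon$ in polynomial time, evaluating it only on independent sets. Any fixed ratio above $\chi_\circ$ requires $e^{\Omega(n)}$ such evaluations.

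### 5.2 Certificates and Hard Instances

The first three parts of the theorem rest on the following lemmas. All proofs for this section are in Appendix D.

**Lemma 5.4.** Every $x\in(0,1)^n$ has a $(\chi_\circ,C_0n^5)$-certificate supported on the vertices of $[0,x]$, where $C_0$ is an absolute constant.

**Lemma 5.5.** Let $1/\gamma$ be a sufficiently large integer. For rational $x\in[\gamma/(2n),1)^n$, a $(\chi_\circ-O(\gamma),\mathrm{poly}(n/\gamma))$-certificate can be computed and sampled in time $n^{O_\gamma(1)}$.

**Lemma 5.6.** For every $\alpha>\chi_\circ$ there are constants $c,M>0$ such that the following holds for all large $n$. There are a partition matroid on $[n]$, a random independent set $O$, submodular functions $g_O:2^{[n]}\to[0,M]$, and a fixed function $g_*$ such that $g_O(O)\ge1$ and every independent set $S$ satisfies
$$g_*(S)\le\alpha-c,\qquad\Pr_O\big(g_O(S)\ne g_*(S)\big)\le e^{-cn}.$$

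## 6 Conclusion

The continuous approach to submodular full-bandits extends to every matroid once the extension is allowed to depend on the current iterate. For non-monotone rewards it attains the optimal ratio.

Three questions remain. Is $\chi_\circ<\chi$, so that feasibility has a price? Is $T^{2/3}$ the right rate at the ratio $\chi_\circ$ itself? Is $\mu_x$ negatively associated for every matroid?

## A Technical Lemmas

*Proof of Lemma 2.1.* Optimality in (1) gives
$$\eta\langle\phi_t,p-x_t\rangle\le D(p,x_t)-D(p,x_{t+1})+\big[\eta\langle\phi_t,x_{t+1}-x_t\rangle-D(x_{t+1},x_t)\big].$$
Consider a coordinate with $x_{t,e}\le1/2$, the other case being symmetric, and put $\omega=\eta x_{t,e}\phi_{t,e}$. Keep only the divergence of $-\ln x_e$. The contribution of this coordinate to the bracket is then at most
$$\sup_{s>0}\big[\omega(s-1)-(s-1-\ln s)\big]=-\omega-\ln(1-\omega)\le\omega^2,$$
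since $|\omega|\le1/2$. Sum over $t$ and use $D(p,x_1)\le\Phi(p)-\Phi(x_1)\le\Phi(p)$. $\square$

*Proof of Lemma 2.2.* Part 1 follows from Definition 1.1, concavity along rays, and $F(0)\ge0$. Part 2 is Jensen's inequality applied one coordinate at a time.

For part 3, the Lovász extension $L$ of the vertex values is convex and lies below their multi-linear extension. So $\mathbb EF(Y)\ge L(\mathbb EY)$. The threshold set defining $L(\mathbb EY)$ is empty with probability $1-\max_e\mathbb EY_e$, and all values are nonnegative.

For part 4, the maximum over the box is attained at a vertex, and $F(x/2)$ is the average over the vertices. A uniformly random set gives a $1/4$-approximation for a nonnegative submodular function (Feige et al., 2011). $\square$

## B Missing Proofs in Section 3

*Proof of Lemma 3.2.* If $y=1_S$, then $Y=1_S$. If $y\le x$, then $Y=1_B\,y/x$, so the sampled set has the law of $B\cap A$. This proves the first two conditions of Definition 1.2, multi-linearity on the box, and (3).

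Let $f$ be the multi-linear extension of $g$, so that $F_x(y)=\mathbb Ef(Y)$. This function is continuous and piecewise multi-linear. Its right derivative in $y_e$ is
$$\begin{cases}\mathbb E[\partial_ef(Y)\mid e\in B]&\text{if }y_e<x_e,\\ \mathbb E[\partial_ef(Y)\mid e\notin B]&\text{if }y_e\ge x_e.\end{cases}$$
The quantity $\partial_ef(Y)$ does not depend on $Y_e$ and is nonincreasing in the other coordinates of $Y$. Each $Y_a$ is nondecreasing in $y_a$. So both expressions are nonincreasing in $y_a$ for $a\ne e$.

Each $Y_a$ is also nondecreasing in $1_{a\in B}$. Hence $\partial_ef(Y)$ is a nonincreasing function of $B-e$, and WNR shows that the first expression is at least the second. All right derivatives are therefore nonincreasing in $y$, and $F_x$ is DR. $\square$

*Proof of Theorem 3.3.* Theorem 3.1 gives $1\Rightarrow2$, and Lemma 3.2 gives $2\Rightarrow3$.

Assume 3 and let $S\sim\mathrm{EXT}_x(x)$, which is feasible. Apply Lemma 2.2(2) to the extensions of the submodular functions $1_{a\in S}$, $1_{a\notin S}$ and $1_{S\cap\{a,b\}\ne\emptyset}$. It follows that $S$ has marginals $x$ and that $\Pr(a,b\in S)\le x_ax_b$ for $a\ne b$. By compactness, such a distribution exists for every $x\in P$.

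Let $x$ be the midpoint of an edge $[1_A,1_C]$ of $P$. The only distribution with these marginals is uniform on $\{A,C\}$. Two distinct elements of $A\setminus C$ would be positively correlated. Thus $|A\setminus C|\le1$, and likewise $|C\setminus A|\le1$.

Now let $A$ be a maximal feasible subset of some $X\subseteq[n]$, and consider the face of $P$ supported on $X$. An edge of this face that leaves $1_A$ and increases cardinality must add one element and remove none, contrary to maximality. So $1_A$ maximizes cardinality over the face. All maximal feasible subsets of $X$ therefore have the same size, and $\mathcal S$ is a matroid. $\square$

## C Missing Proof in Section 4

*Proof of Theorem 4.2.* Let $O$ be the best fixed set and put $p=(1-\gamma)1_O+\frac\gamma{2n}\mathbf 1\in\mathcal K$. Condition on the past, and let $F_t\in\mathcal D_{x_t}$ be the anchored extension of $g_t$ at $x_t$. By (3),
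$$\mathbb E\,\phi_{t,e}=\int\partial_eF_t\,d\psi_e .$$
Average (4) over a random set that equals $O$ with probability $1-\gamma$ and otherwise has marginals $1/(2n)$. Since $F_t\ge0$ and $F_t(1_O)=g_t(O)$,
$$(1-\gamma)\alpha\,g_t(O)\le\int F_t\,d\pi+\mathbb E\langle\phi_t,p-x_t\rangle.\tag{6}$$

Let $W_1$ and $W_2$ be the expected total rewards from exploitation and exploration. By (3), the expected sum of the integrals in (6) is $W_1/(1-\gamma)$. In an exploration round, $\|\phi_t\|_{x_t}\le4\Lambda g_t(S_t)/\gamma$. Hence $\eta\|\phi_t\|_{x_t}\le1/2$ and $\eta\|\phi_t\|_{x_t}^2\le g_t(S_t)$. Also $\Phi(p)\le2n\ln(2n/\gamma)$. Summing (6) and applying Lemma 2.1 gives
$$(1-\gamma)\alpha\,\mathrm{OPT}\le\frac{W_1}{1-\gamma}+W_2+\frac{32n\Lambda^2}{\gamma^2}\ln\frac{2n}\gamma .$$
Multiply by $1-\gamma$. $\square$

## D Missing Proofs in Section 5

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

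### D.1 Proof of Lemma 5.4

Take any family $(F_O)_{O\subseteq[n]}$ in $\mathcal D_x$, and define
$$J(u,v)=\sum_OF_O\big(u\,1_O+v\,1_{[n]\setminus O}\big).$$
This function is nonnegative and DR, and it is a polynomial on $[0,x]\times[0,x]$. We repair it into a test with $q=x$, at a cost proportional to its violation of (5).

**Coordinates.** Put
$$p_e=u_e+\frac{1-x_e}{x_e}\,v_e,\qquad d_e=(1-x_e)(u_e-v_e).$$
On the cube, $p\ge0$ and $|d_e|\le1$. The points $(w,w)$ with $w\le x$ correspond to $d=0$ and $p=w/x\in[0,1]^n$. The chain rule gives
$$\partial_{u_e}=\partial_{p_e}+(1-x_e)\partial_{d_e},\qquad\frac{x_e}{1-x_e}\,\partial_{v_e}=\partial_{p_e}-x_e\partial_{d_e}.\tag{7}$$
Condition (5) says that $\partial_{d_e}J$ vanishes at these points. Its actual value there is the multi-linear polynomial
$$E_e(p)=\sum_O\frac{1_O(e)-x_e}{1-x_e}\,\partial_eF_O(xp).$$
Let $\Delta=\max_e\max_{p\in\{0,1\}^n}|E_e(p)|$.

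**Repair.** Define
$$Q=\Big(\sum_ed_eE_e(p)\Big)\prod_a\zeta\big(n(p_a-1)\big),\qquad H=2-\exp\Big(-\frac1n\sum_ap_a\Big).$$
The function $Q$ vanishes unless $p\in[0,1+1/n]^n$. On that region, the multi-linear interpolation formula and $(1+2/n)^n\le e^2$ bound $E_e$ and its first two partial derivatives by $O(\Delta)$. Thus $|Q|=O(n\Delta)$, and the second partials of $Q$ in $(p,d)$ are $O(n^3\Delta)$.

We have $1\le H\le2$. The second partials of $H$ in $p$ are negative everywhere, and at most $-e^{-2}/n^2$ on the same region. By (7), for a large absolute constant $C_0$, the function $\frac12C_0n^5\Delta H-Q$ is nonnegative and has a nonpositive Hessian in $(u,v)$.

Consequently $\widetilde J=J-Q+\frac12C_0n^5\Delta H$ is DR, is at least $J$, and satisfies (5). Also $Q=0$ when $d=0$. The definition of $\chi_\circ$ now gives
$$\chi_\circ\sum_OF_O(1_O)\le\max_z\sum_OF_O(z)+C_0n^5\Delta,\tag{8}$$
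where, by multi-linearity, $z$ ranges over the vertices of $[0,x]$. If $\widetilde J(\mathbf 1,0)=0$, then (8) is trivial.

**Duality.** Consider the compact convex set of pairs $(\pi,\psi)$ supported on these vertices with $\sum_e(1-x_e)\|\psi_e\|\le C_0n^5$. The right side of (8) is the maximum over this set of
$$\sum_O\Big[\int F_O\,d\pi+\sum_e(1_O(e)-x_e)\int\partial_eF_O\,d\psi_e\Big].$$
This expression minus the left side of (8) is affine in $(\pi,\psi)$. It is linear in finitely many values of the family, and the families form a convex set. By Sion's minimax theorem, one pair $(\pi,\psi)$ makes the difference nonnegative for every family. Families with a single nonzero member give (4). $\square$

### D.2 Proof of Theorem 5.2(4)

Fix a test with $J(\mathbf 1,0)=1$, and write $G(w)=J(w,w)$. By (5), at feasible diagonal points we have $\nabla_uJ=q\nabla G$ and $\nabla_vJ=(1-q)\nabla G$. So if $w<q$ and $(u,v)$ is comparable with $(w,w)$, concavity gives
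$$J(u,v)\le G(w)+\langle qu+(1-q)v-w,\nabla G(w)\rangle.\tag{9}$$
We follow a path $w(t)$ from $0$, in two phases.

**First phase.** For $0\le t\le1$, let $\dot w=q(1-w)$, as in measured continuous greedy (Feldman et al., 2011). Then $w=1-e^{-qt}<q$, and (9) gives
$$J(\mathbf 1,w)\le G(w)+\tfrac d{dt}G(w).$$

**Second phase.** For a further time $\tau=\ln(5/3)$, let $m=\min(w,1/2)$ and $\dot w=q(1-m)-w$. The path decreases and stays above $q/(1+q)$. Put
$$a=\frac{q(1-2m)}{1-q},\qquad u=2m-a .$$
Then $0\le a\le m\le u\le1$ and $q(1-u)=a$. The DR property, followed by two uses of concavity, gives
$$J(\mathbf 1,a)\le J(u,a)+\langle a,\nabla G(a)\rangle\le J(u,a)+G(a)\le2J(m,a).$$
Since $qm+(1-q)a=q(1-m)$, inequality (9) yields
$$\tfrac12J(\mathbf 1,a)\le G(w)+\tfrac d{dt}G(w).$$

**Combining the phases.** Let $(\rho,b)$ equal $(1,w)$ in the first phase and $(1/2,a)$ in the second. Integrate both inequalities against $e^{t-1-\tau}$, and apply Lemma 2.2(3) to $J(\mathbf 1,\cdot)$. This gives
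$$G(w(1+\tau))\ge\min_jV_j,\qquad V_j=\int_0^{1+\tau}e^{t-1-\tau}\rho\,(1-b_j)\,dt .$$
Fix a coordinate and drop the index $j$. In both phases $\dot w+w=\rho-(1-q)\rho(1-b)$. Hence
$$w(1+\tau)=\beta-(1-q)V,\qquad\beta=\tfrac45-\tfrac3{5e}>0.5792 .$$
To obtain $V\ge0.42$, it therefore suffices to show
$$w(1+\tau)-0.42q\le0.1592.\tag{10}$$

Suppose first that $q\ge0.812$. If $w(1+\tau)\le1/2$, then (10) holds. Otherwise $a=0$ throughout the second phase, and directly $V\ge\frac3{5e}+\frac15>0.42$.

For smaller $q$, put $z=w-\frac q{1+q}$ and $c=\frac{1-q}{2(1+q)}$. In the second phase $\dot z=-z-q\min(z,c)$, starting from $z_0=\frac1{1+q}-e^{-q}$. Its final value is
$$Z(q)=\begin{cases}z_0\,(3/5)^{1+q}&\text{if }q\le\ln2,\\[2pt] c\left(\dfrac35\cdot\dfrac{2-2e^{-q}-q}{1-q}\right)^{1+q}&\text{if }\ln2\le q\le0.812 .\end{cases}$$

We claim that $Z$ is increasing. The inequality $dz_0/dq\ge\frac23z_0$ is equivalent to $2\ln(1+q)-\ln(1+\frac25q)-q\ge0$. The left side is concave and is nonnegative at $0$ and $1$, so the inequality holds. Thus for $q<q'$, with corresponding $z',c'$, the quantity $\ln(z'/z)$ starts at $\frac23(q'-q)$ or more. While it is nonnegative, its time derivative satisfies
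$$\min(q,qc/z)-\min(q',q'c'/z')\ge-(q'-q).$$
This is clear if $z\le c$. Otherwise $q>\ln2$, so $q'c'\le qc$. Since $\tau<2/3$, the claim follows.

The left side of (10) equals $R(q)+Z(q)$, where $R(q)=\frac q{1+q}-0.42q$. The function $R$ has maximum $(1-\sqrt{0.42})^2$ and decreases for $q\ge0.55$. Evaluating at the endpoints gives these upper bounds.

| Range of $q$ | $[0,.62]$ | $[.62,.66]$ | $[.66,.70]$ | $[.70,.74]$ | $[.74,.78]$ | $[.78,.812]$ |
|---|---|---|---|---|---|---|
| $R$ | .1239 | .1224 | .1204 | .1178 | .1145 | .1107 |
| $Z$ | .0347 | .0367 | .0385 | .0408 | .0441 | .0480 |

Every column sums to less than $0.1592$, which proves (10). $\square$

### D.3 Proof of Lemma 5.5

**Step 1: few distinct coordinates.** Suppose a rational $\tau\in(0,1)^{n'}$ has $k$ distinct entries. We show that a certificate as in Lemma 5.4 can be found in time $n'^{O(k)}$, up to a polynomial in the bit length.

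Inequality (4) depends only on the table of values of $F$ on $\prod_e\{0,\tau_e,1\}$. A table comes from $\mathcal D_\tau$ exactly when it is nonnegative, has nonpositive mixed second differences, and has nonincreasing slopes along each axis. Sufficiency follows by multi-linear interpolation in each cell.

By averaging, we may take the certificate to be invariant under the permutations that fix $\tau$. It is then described by its masses on $n'^{O(k)}$ orbits. It suffices to check one set $O$ from each orbit. For that set it suffices, again by averaging, to check tables invariant under its stabilizer.

Such a table is indexed by the numbers of coordinates equal to $0$, $\tau_e$ and $1$ in at most $2k$ classes. These tables form a polyhedral cone described by $n'^{O(k)}$ variables and inequalities, and the coefficients in (4) are computed from binomial counts. Farkas' lemma expresses validity on this cone by linear constraints on the certificate and on $\alpha$. We maximize $\alpha$ subject to these constraints and the norm bound. By Lemma 5.4 the optimum is at least $\chi_\circ$. To sample, choose an orbit and then a uniform member of it.

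The remaining steps reduce a general $x$ to this case. They only mix, rescale and push forward the measures, so efficient sampling is preserved.

**Step 2: omitting a range.** For $j=1,\dots,1/\gamma$, let $M_j=\{e:\gamma^{2j+2}<x_e\le\gamma^{2j}\}$. These sets are disjoint, so submodularity and nonnegativity give
$$\sum_j\big[F(1_O)-F(1_{O\setminus M_j})\big]\le F(1_O).$$
It therefore suffices to build a certificate for each $j$ with the coordinates in $M_j$ fixed to zero. Averaging over $j$ loses a factor $1-\gamma$. Fix $j$ and delete $M_j$. Call the remaining elements *large* if $x_e>\gamma^{2j}$, and *small* otherwise.

**Step 3: rounding.** Let $K=2n/\gamma^2$. Round large coordinates down to powers of $1-\gamma$, and small coordinates down to multiples of $1/K$. The result $\tau$ satisfies $(1-\gamma)x\le\tau\le x$, and $\mathcal D_x\subseteq\mathcal D_\tau$.

A certificate at $\tau$ gives one at $x$, with $\alpha$ and $\psi$ multiplied by $1-\gamma$. To see this, average (4) at $\tau$ over a set that equals $O$ with probability $1-\gamma$ and otherwise has marginals $(\tau-(1-\gamma)x)/\gamma$. Its mean indicator minus $\tau$ is $(1-\gamma)(1_O-x)$.

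**Step 4: splitting small elements.** Replace each small $e$ by $K\tau_e$ copies, each with coordinate $1/K$. The resulting vector $\tau'$ has at most $nK$ coordinates and $O_\gamma(1)$ distinct entries. Let $(\pi,\psi)$ be the invariant certificate at $\tau'$ from Step 1. Let $\Pi$ be the linear map that sums the copies of each element and multiplies all coordinates by $1-\gamma$. It maps $[0,\tau']$ into $[0,\tau]$.

Fix $F\in\mathcal D_\tau$ and $O$. Let $O'$ consist of the large elements of $O$ and the first copy of each small element of $O$. We construct a function $F'\in\mathcal D_{\tau'}$, used only in the analysis.

Let $\bar y_e=1-\gamma$ for large $e$, and $\bar y_e=(1-\gamma)(1_O(e)+\tau_e)\le1-\gamma/2$ for small $e$. For small $e$, put $\lambda_e=\max(0,-\partial_e^+F(\bar y))$, where $\partial^+$ is the right derivative. Given a point $y$ of the enlarged cube, let $s_e$ be its coordinate at the copy of $e$ in $O'$, or $0$ if there is none. Let $t_e$ be the sum over the other copies, truncated at $\tau_e$. Define
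$$F'(y)=F\big((1-\gamma)(y_{\rm large},\,s+t)\big)+\sum_e\lambda_et_e .$$

As a function of $(y_{\rm large},s,t)$, this is nonnegative and DR. It is nondecreasing in $t$, because the argument of $F$ is at most $\bar y$. Truncation multiplies a nonnegative, nonincreasing derivative by a nonincreasing indicator, so $F'$ is DR in $y$. On $[0,\tau']$ the truncation is inactive. There $F'$ equals $F\circ\Pi$ plus a nonnegative linear function of the copies outside $O'$. Hence $F'\in\mathcal D_{\tau'}$, and
$$F'(1_{O'})=F((1-\gamma)1_O)=:V\ge(1-\gamma)F(1_O).$$

**Step 5: the linear term is small.** For each copy $i$, the total signed mass of $\psi_i$ is nonnegative. This follows from (4) applied to the function $y_i$ and the set $\{i\}$, since $\chi_\circ\ge0.42>1/K$. So the linear part of $F'$ contributes at most $\sum_e\lambda_e\tau_e$ to the right side of (4) for $O'$.

Starting at $\bar y$, raise every coordinate with $\lambda_e>0$ by $\gamma/2$. The value of $F$ stays nonnegative, so $\sum_e\lambda_e\le2F(\bar y)/\gamma$. Also $\bar y=(1-\gamma)1_O+z$ with $0\le\gamma^{2j}z\le\tau$. Parts 1 and 4 of Lemma 2.2 give $F(\bar y)\le V+4\gamma^{-2j}F(\tau/2)$. Since small elements have $\tau_e\le\gamma^{2j+2}$,
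$$\sum_e\lambda_e\tau_e\le2\gamma V+8\gamma F(\tau/2).$$

By invariance, the push-forward of $(1-\gamma)\psi_i$ under $\Pi$ is the same measure $\widetilde\psi_e$ for all copies $i$ of $e$. Here a large element counts as its own single copy. The coefficients $1_{O'}(i)-\tau'_i$ of these copies sum to $1_O(e)-\tau_e$. So (4) for $F'$ and $O'$ gives
$$(\chi_\circ-2\gamma)V\le\int F\circ\Pi\,d\pi+8\gamma F(\tau/2)+\sum_e(1_O(e)-\tau_e)\int\partial_eF\,d\widetilde\psi_e .$$
None of these measures depends on $F$ or $O$. Dividing by $1+8\gamma$ gives a $(\chi_\circ-O(\gamma),\,C_0(nK)^5)$-certificate at $\tau$. $\square$

### D.4 Proof of Lemma 5.6

Choose a test whose ratio is below $\alpha$. Replace $J(u,v)$ by $J(\lambda u,\lambda v)$ with $\lambda<1$ close to $1$, and rescale its values. For some $\epsilon,\sigma>0$ we may then assume that:

- $J(\mathbf 1,0)>1$, and $J(w,w)\le\alpha-2\epsilon$ for all $w\le q$;
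- $q+3\sigma\le1$, $J$ is $C^2$ on $[0,q+3\sigma]^2$, and (5) holds for all $w\le q+3\sigma$.

**Flattening near the diagonal.** Write $w=qu+(1-q)v$, $r=\|u-v\|$, and $G(u,v)=J(w,w)$. The function $G$ is DR. By (5), $J-G$ and its gradient vanish on the diagonal of the smooth box. So on that box $|J-G|=O(r^2)$ and $\|\nabla(J-G)\|=O(r)$. For small $\delta\le\sigma$, define
$$\omega=\zeta\big(1+\delta\ln(r/\delta)\big)\prod_j\zeta\Big(\frac{w_j-q_j}\sigma\Big),\qquad H=1-\Big(\frac1k\sum_jw_j\Big)^2,$$
$$\widehat J=(1-\omega)J+\omega G+\epsilon H\ \ge0 .$$
The first factor of $\omega$ is taken to be $1$ at $r=0$. Thus $\omega$ is smooth, and it equals $1$ when $w\le q$ and $r\le\delta_0:=\delta e^{-1/\delta}$.

On the support of $\omega$ we have $r\le\delta$ and $u,v\le q+2\sigma$. There $\|\nabla\omega\|=O(\delta/r)$ and $\|\nabla^2\omega\|=O(\delta/r^2)$, with constants independent of $\delta$. Therefore, on the smooth box,
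$$\nabla^2\widehat J=(1-\omega)\nabla^2J+\omega\nabla^2G+\epsilon\nabla^2H+O(\delta).$$
Every entry of $\nabla^2H$ is a negative constant, so this Hessian is entrywise nonpositive once $\delta$ is small. Outside the support of $\omega$ we have $\widehat J=J+\epsilon H$. By locality, $\widehat J$ is DR.

**The instance.** Let $m=\lfloor n/k\rfloor$. Block $E_j$ has $\lfloor q_jm\rfloor+\lfloor(1-q_j)m\rfloor$ elements and capacity $\lfloor q_jm\rfloor$. The remaining elements form one more block, of capacity $1$, and do not affect the reward. Let $O$ contain a uniformly random $\lfloor q_jm\rfloor$-subset of each $E_j$. Set
$$u_j(S)=\frac{|S\cap O\cap E_j|}{q_jm},\qquad v_j(S)=\frac{|(S\setminus O)\cap E_j|}{(1-q_j)m},\qquad g_O(S)=\widehat J(u(S),v(S)).$$
The function $g_O$ is nonnegative, submodular, and at most $M=\max\widehat J$. By continuity, $g_O(O)\ge1$ for large $n$.

The coordinate $w_j(S)=|S\cap E_j|/m$ does not depend on $O$, and it is at most $q_j$ when $S$ is independent. Define $g_*(S)=J(w(S),w(S))+\epsilon H$, where $H$ is evaluated at $w(S)$. On independent sets, $g_*\le\alpha-\epsilon$, and $g_O=g_*$ unless $r>\delta_0$.

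For a fixed $S$, both $u_j(S)$ and $v_j(S)$ have mean $w_j(S)+O(1/m)$. Hoeffding's inequality for sampling without replacement gives $\Pr(r>\delta_0)\le e^{-\Omega(n)}$. $\square$

### D.5 Proof of Theorem 5.2(1–3) and Corollary 5.3

For part 1, combine Lemma 5.5 and Theorem 4.2 with $\gamma=\Theta(\epsilon)$.

For part 2, combine Lemma 5.4 and Theorem 4.2 with $\Lambda=C_0n^5$ and $\gamma=(n\Lambda^2/T)^{1/3}$, using $\mathrm{OPT}\le T$. If this $\gamma$ exceeds $1/2$, the trivial bound $T$ suffices.

For part 3, take the instance of Lemma 5.6. Use the reward $g_O/M$ for the first $T'=\min(T,\lfloor e^{cn/2}\rfloor)$ rounds, and the zero reward afterwards. Couple the run with one that uses the same random bits and receives the values $g_*/M$. The plays of the second run are independent of $O$. By a union bound, the two runs have the same plays and rewards in these rounds, except with probability $e^{-cn/2}$. The regret averaged over $O$ is therefore at least
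$$\frac{T'}M\big(\alpha-(\alpha-c)-Me^{-cn/2}\big)\ge\frac{cT'}{2M}$$
for large $n$. Some fixed $O$ attains this bound, and decreasing $c$ gives the statement.

The same coupling, with the output counted as one more query, proves the lower bound in Corollary 5.3. For its upper bound, let $U=g(\emptyset)+\sum_eg(\{e\})$. Then $\max_{\mathcal S}g\le U\le(n+1)\max_{\mathcal S}g$. If $U>0$, run the algorithm of part 1 with accuracy $\epsilon/2$ on the fixed reward $g/U$ for $\mathrm{poly}(n/\epsilon)$ rounds, and return the best set played. $\square$
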